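# Irreducible Concave Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [5] Cohen and Megiddo showed how to maximize a concave function of $d$ variables that is computable by a piecewise affine algorithm with $T$ operations. Their method solves $O(T)$ problems in $d-1$ variables, choosing each after the earlier ones have been solved. We ask whether the dimension can also be lowered in advance. That is, can the function be written as the value of a small convex program, each of whose constraints involves a concave function of only $d-1$ affine forms? These functions may be arbitrary, and auxiliary variables and linear equations are not counted.

We show that for every fixed $d\ge47$ the answer is no. We give explicit concave functions $g_N:R^d\to R$ that can be evaluated with $O(\log N)$ piecewise affine operations, selected by a computation of length polynomial in $\log N$. Every program of the above kind whose value is within $1$ of $g_N$ on a fixed cube has $\Omega(N^\delta)$ constraints, where $\delta>0$ is a small constant depending on $d$. The same method shows that for fixed $n\ge7$ the cone of $n\times n$ positive semidefinite matrices has no lifted representation by finitely many convex cones of smaller dimension, and that approximating it within $\epsilon$ requires a power of $1/\epsilon$ such cones.

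## 1 Introduction

A *formulation* of a concave function $g$ is a convex program whose optimal value, as a function of a vector of parameters, is $g$. We consider formulations whose constraints have lower dimension than $g$ itself.

The question comes from the work of Cohen and Megiddo [5]. They resolve each comparison of a piecewise affine algorithm for $g$ by maximizing three concave functions of $d-1$ variables. This recursion leads to a bound of order $T^{d+1}$ for a sequential algorithm with $T$ operations, so one would like to have the smaller functions once and for all. In the applications given in [5] this is possible, since they are linear programs of polynomial size. We show that in general, for fixed $d\ge47$, not even one dimension can be saved unless the number of constraints is exponential in $T$.

This is a concave analogue of Hilbert's thirteenth problem. Kolmogorov [12] showed that continuous functions are superpositions of functions of one variable and addition. Vitushkin [21] showed, by a counting argument, that the corresponding statement fails in classes of smooth functions. Our functions are explicit, and the constraints are restricted only by convexity.

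The closest earlier work concerns exact representations of the cone $\mathcal S^n_+$ of real symmetric positive semidefinite matrices, whose dimension is $\binom{n+1}2$. Fawzi [7] proved that $\mathcal S^3_+$ cannot be represented by second-order cones. Averkov [1] proved that $\mathcal S^n_+$ cannot be represented by semidefinite cones of smaller order. Saunderson [17] extended this to cones with short chains of faces. In terms of dimension alone, his theorem excludes cones of dimension less than $n$. For $n\ge7$ we exclude all cones of dimension less than $\binom{n+1}2$, which is best possible, and we also exclude small approximate representations.

Lower bounds for approximation by linear inequalities or small semidefinite cones, as the dimension grows, are given in [3, 6, 19]. Lower bounds for linear formulations of generic or random polytopes in fixed dimension are given in [8, 13]. In the other direction, Ben-Tal and Nemirovski [2] reduce a second-order cone of any dimension to three-dimensional ones, and approximate each of these by $O(\log(1/\epsilon))$ inequalities.

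Our proof uses several known ideas. The passage from programs to factorizations is due to Yannakakis [22] and, for general cones, to Gouveia, Parrilo and Thomas [10]. Averaging of factors appears in [6], and expansion of a lift at a general point appears in the work of Scheiderer [18]. Here the constraints may have no regularity, so the smoothness needed for an expansion has to be produced by averaging.

In Section 2 we state the problem and the main theorem. In Section 3 we turn a program into a sum of nonnegative kernels of low rank. Section 4 collects the analytic tools. In Section 5 we show that each kernel has a second-order expansion on average, and in Section 6 we deduce the lower bound. In Section 7 we give the evaluation algorithm. Section 8 treats the semidefinite cone and other consequences.

## 2 Preliminaries

For $\lambda\in R^d$ write $\hat\lambda=(\lambda,1)$. For a vector $\alpha$ of nonnegative integers, $w^\alpha$ is the corresponding monomial. The unit vectors are $e_1,e_2,\dots$. A *cone* is a convex set that is closed under multiplication by positive scalars. It need not be closed.

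**Definition 2.1** As in [5], an algorithm is *piecewise affine* if values that depend on its input are only added, multiplied by constants, compared, and copied. The next operation, including its constant, may depend on the outcomes of earlier comparisons. We call the computation that selects it the *control*, and we count the bit operations of the control separately.

**Definition 2.2**

i. A *$k$-program of size $r\ge1$* is a system
$$x\in L,\qquad A_i(x)\in\Gamma_i\quad(i=1,\dots,r).$$
Here $L$ is an affine subspace of a Euclidean space of any dimension, the $A_i$ are affine maps into $R^k$, and the $\Gamma_i\subset R^k$ are arbitrary cones.

ii. If the coordinates of $x$ include $(\lambda,t)\in R^d\times R$, the *value* of the program at $\lambda$ is the supremum of $t$ over the feasible points with that $\lambda$.

**Remark 2.3** Membership of an affine image of $x$ in a convex set $S\subset R^{k-1}$ is one constraint of a $k$-program, with the cone $\{\tau\hat s:\tau>0,\ s\in S\}$. Hence a constraint $s\le h(\mu_1,\dots,\mu_j)$, where $h$ is concave and $s,\mu_1,\dots,\mu_j$ are affine in $x$, requires only $k=j+2$. Every concave function of $d$ variables is therefore the value of a $(d+2)$-program of size one. Programs built from concave functions of at most $d-1$ variables are $(d+1)$-programs.

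**Definition 2.4** Let $m\ge5$. A finite set $J$ of nonnegative integer vectors in $R^m$ is *admissible* if it contains $0,e_1,\dots,e_5$.

i. Put $p=|J|$ and $d(J)=|J|+|J+J|-1$. Let $e$ be the largest degree of a monomial $w^\alpha$ with $\alpha\in J$. Put
$$U=[0,1]^J,\qquad W=[0,1]^m,\qquad V=W\times[-1,p+1].$$
For $z\in R^J$, write $z(w)=\sum_{\alpha\in J}z_\alpha w^\alpha$.

ii. Let $d=d(J)$. For $(w,b)\in V$, let $\nu(w,b)\in R^{d+1}$ have the coordinates
$$bw^\alpha\ \ (\alpha\in J),\qquad w^\gamma\ \ (\gamma\in(J+J)\setminus\{0\}),\qquad b^2,$$
in this order. Let $K$ be the convex hull of $\nu(V)$.

iii. For an integer $N\ge2$, let $\mathcal C_N=NK\cap Z^{d+1}$ and
$$g_N(\lambda)=\min_{c\in\mathcal C_N}c^T\hat\lambda .$$
The vectors in $\mathcal C_N$ are the *pieces* of $g_N$. Note that $0\in\mathcal C_N$.

Throughout, $J$ is fixed, and the constants implied by $O(\cdot)$ depend only on $J$.

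**Proposition 2.5** *Every integer $d\ge47$ equals $d(J)$ for some admissible $J$.*

*Proof:* For $s\ge3$ and $0\le i\le s-2$, let $B=\{0,\dots,s-2\}\cup\{s-1+i\}$. Then $B+B=\{0,\dots,2s-3+i\}\cup\{2s-2+2i\}$. Take $J=\{je_1:j\in B\}\cup\{e_2,\dots,e_m\}$. We have $|J|=s+m-1$ and $|J+J|=(2s-1+i)+(m-1)s+\binom m2$, so
$$d(J)=(m+2)s+i+\tbinom{m+1}2-3 .$$
The choice $m=5$ gives 47–50, 54–58, 61–66, and all $d\ge68$. The choice $m=6$ gives 50–52, 58–61 and 66–70. The choice $m=7$ gives 53. ∎

The question of the introduction can now be stated.

**Problem 2.6** Suppose a concave function $g$ of $d$ variables is evaluated by a piecewise affine algorithm with $T$ operations and a control of length polynomial in $T$. For fixed $d$, is $g$ the value of a $(d+1)$-program of size polynomial in $T$?

**Theorem 2.7** *Let $J$ be admissible and $d=d(J)$. There is a $\delta>0$, depending only on $J$, such that the following hold for all $N\ge2$.*

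*i. The function $g_N$ is evaluated by a piecewise affine algorithm with $O(\log N)$ operations, whose control takes $(\log N)^{O(1)}$ bit operations.*

*ii. If the value of a $(d+1)$-program differs from $g_N$ by at most $1$ everywhere on $[-d,d]^d$, then the program has size at least $\delta N^\delta$.*

The dimension $d+1$ is best possible by Remark 2.3. The size is best possible up to the value of $\delta$, since $g_N$ has $O(N^{d+1})$ pieces and one linear inequality per piece suffices.

## 3 Kernels

We first give a form of the factorization theorem of [10, 22] that needs no assumption on the cones.

**Proposition 3.1** *Let $F\ne\emptyset$ be the feasible set of a $k$-program of size $r$, and let $\phi$ be an affine function that is nonnegative on $F$. There are $\gamma\ge0$ and $y_1,\dots,y_r\in R^k$ such that, for all $x\in F$,*
$$\phi(x)=\gamma+\sum_{i=1}^ry_i^TA_i(x),\qquad y_i^TA_i(x)\ge0\quad(i=1,\dots,r).$$

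*Proof:* Replace $\Gamma_i$ by its subcone $\{\tau A_i(x):\tau>0,\ x\in F\}$. This does not change $F$. Take $x_0\in\operatorname{rel\,int}F$. Each $\Gamma_i$ is now a linear image of $\{\tau\hat x:\tau>0,\ x\in F\}$, whose relative interior contains $\hat x_0$. Linear maps preserve relative interiors [16, Theorem 6.6], so $A_i(x_0)\in\operatorname{rel\,int}\Gamma_i$.

The affine set $\{(A_1(x),\dots,A_r(x),\phi(x)):x\in L\}$ is disjoint from the relatively open convex set
$$\operatorname{rel\,int}\Gamma_1\times\dots\times\operatorname{rel\,int}\Gamma_r\times(-\infty,0).$$
Hence some affine function $\gamma+\sum_iy_i^Ts_i-\kappa s_{r+1}$ vanishes on the first set and is positive on the second [16, Theorem 11.2].

Scaling the factors of the second set separately shows that $\gamma\ge0$, $\kappa\ge0$, and $y_i^Ts\ge0$ for $s\in\Gamma_i$. If $\kappa=0$, the function would vanish at $(A_1(x_0),\dots,A_r(x_0),-1)$, which lies in the second set. So $\kappa>0$, and we divide by it. ∎

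**Definition 3.2** A *kernel* is a real function on $U\times V$ that is constant on products of cells, for some finite Borel partitions of $U$ and of $V$. It is thus a finite matrix, and its *rank* is the rank of that matrix.

The function $(z(w)-b)^2$ is a sum of $d+2$ products of a function of $z$ and a function of $(w,b)$. The following theorem, proved in Sections 5 and 6, is the main step.

**Theorem 3.3** *Let $J$ be admissible and $d=d(J)$. There is a $\delta>0$ with the following property. If $\epsilon>0$, and $S_1,\dots,S_r$ $(r\ge1)$ are nonnegative kernels of rank at most $d+1$ with*
$$\Big|\sum_{i=1}^rS_i(z;w,b)-(z(w)-b)^2\Big|\le\epsilon\qquad\text{on }U\times V,$$
*then $r\ge\delta\epsilon^{-\delta}$.*

**Proposition 3.4** *A kernel $S$ of rank at most $k$ can be written as $S(z;w,b)=X(z)^TY(w,b)$, where $X$ and $Y$ are Borel functions into $R^k$ with $\|X\|_\infty\le1$ and $\|Y\|_\infty\le\max|S|$.*

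*Proof:* Among the square submatrices whose order is the rank, choose one with the largest absolute determinant. Let the coordinates of $Y$ be the corresponding rows of $S$. By Cramer's rule, every row of $S$ is a combination of these rows with coefficients in $[-1,1]$. Let $X$ list the coefficients, and pad with zeros. ∎

## 4 Employing the Radon transform

The tools in this section are classical. The first is a form of the Sobolev estimate for the Radon transform (see [15]), and we include its short proof.

**Definition 4.1** For a bounded Borel function $f\in L^2(W\times R)$, put
$$\mathcal Rf(z)=\int_Wf(w,z(w))\,dw .$$
Let $\mathcal Ff(w,\xi)=\int f(w,b)\exp(-2\pi i\xi b)\,db$ be the Fourier transform of $f$ in the last variable. Both operators act coordinatewise on vector-valued functions.

**Proposition 4.2** *We have*
$$\int_U|\mathcal Rf(z)|^2\,dz\le\int_W\int_R|\xi|^{-5}\,|\mathcal Ff(w,\xi)|^2\,d\xi\,dw .$$

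*Proof:* Write $w=(w',w'')$ with $w'\in[0,1]^5$. Write $z(w)=z_0+x^Tw'+q(w)$, where $x\in R^5$ and the polynomial $q$ collects the other terms. Fix $q$.

The Fourier transform of $\mathcal Rf$ in the variable $z_0$ is
$$\int\Phi_\xi(w')\exp(2\pi i\xi x^Tw')\,dw',\qquad\text{where}\quad \Phi_\xi(w')=\int\mathcal Ff(w,\xi)\exp(2\pi i\xi q(w))\,dw''.$$
By Plancherel's theorem, its squared absolute value has integral $|\xi|^{-5}\int|\Phi_\xi|^2\,dw'$ over $x\in R^5$. By the Cauchy–Schwarz inequality, this is at most $|\xi|^{-5}\int_W|\mathcal Ff(w,\xi)|^2\,dw$.

Integrate over $\xi$ and apply Plancherel's theorem in $z_0$. Then restrict $(z_0,x)$ to $[0,1]^6$ and integrate over the coefficients of $q$. ∎

For a polynomial $\psi$ in $w$, put $\|\psi\|=\max_W|\psi|$. Integrals written without a domain are over $W$.

**Proposition 4.3** *Suppose $h:W\to[0,2]$ is measurable and $\int h\ge1/(2r)$, where $r\ge1$. Every polynomial $\psi$ of degree at most $2e$ satisfies*
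$$\|\psi\|^2\le O(r^{4e+1})\int\psi^2h .$$

*Proof:* The Remez inequality of Brudnyi and Ganzburg [4] states that $\|\psi\|\le(4m/|E|)^{2e}\sup_E|\psi|$ for every $E\subset W$ of positive measure $|E|$.

Let $\|\psi\|=1$ and $s=(32mr)^{-2e}$. The set where $|\psi|\le s$ then has measure at most $1/(8r)$. The integral of $h$ outside this set is at least $1/(4r)$, so $\int\psi^2h\ge s^2/(4r)$. ∎

For an integer $M\ge2$, the *cubes of level $j$* are the $M^{jp}$ cubes of side $M^{-j}$ that partition $U$. Each has $M^p$ *children* of level $j+1$.

**Proposition 4.4** *There are an integer $M\ge2$ and a number $\delta_0>0$, depending only on $p$, such that the following hold.*

*i. Suppose $E\subset U$ meets every cube of level one. If a polynomial $P$ on $R^J$ has degree at most two and has a coefficient of absolute value at least $1$, then $\sup_E|P|\ge\delta_0$.*

*ii. Suppose $E\subset U$ has measure greater than $(1-M^{-p})^l$, where $l\ge0$ is an integer. For every integer $j_0\ge0$ there is a cube of some level $j$, with $j_0\le j<j_0+l$, all of whose children meet $E$.*

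*Proof:* All norms on polynomials of degree at most two are equivalent. So $\max_U|P|$ is bounded below by a constant, and $\max_U|\nabla P|=O(\max_U|P|)$. For large $M$ this gives $\sup_E|P|\ge\frac12\max_U|P|$, which proves part i.

If part ii fails, then the union of the cubes meeting $E$ loses at least a fraction $M^{-p}$ of its measure at each of $l$ consecutive levels. This contradicts the assumed measure of $E$. ∎

## 5 The expansion

We begin the proof of Theorem 3.3. Put
$$\omega=\epsilon^{-1/40},\qquad\Xi=\omega^{16},\qquad\theta=\omega^{-19},$$
so that $\Xi^{-5/2}=\epsilon=\theta^2/\omega^2$. It suffices to derive a contradiction from
$$\omega\ge C_0r^{C_0},\tag{1}$$
where $C_0\ge2$ is a sufficiently large constant depending only on $J$. No implied constant below depends on $C_0$.

Fix a real Schwartz function $\chi$ on $R$ whose Fourier transform has values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

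**Definition 5.1** The following objects are defined for each kernel $S_i$. We omit the index $i$.

i. Write $S_i=X^TY$ as in Proposition 3.4, with values in $R^{d+1}$. Since $0\le S_i\le(z(w)-b)^2+\epsilon$, both factors are $O(1)$. Extend $Y$ by zero to $W\times R$.

ii. Let $\bar Y$ be the convolution of $Y$, in the variable $b$, with $\Xi\chi(\Xi b)$. For $j\le40$ we have $\|\partial_b^j\bar Y\|_\infty=O(\Xi^j)$.

iii. For $z\in U$, put
$$\tau_z(w,t)=X(z)^TY(w,z(w)+t),\qquad\bar\tau_z(w,t)=X(z)^T\bar Y(w,z(w)+t),$$
$$h_z(w)=\frac{\tau_z(w,\theta)+\tau_z(w,-\theta)}{2\theta^2}.$$

The hypothesis of Theorem 3.3 gives
$$0\le\tau_z(w,t)\le t^2+\epsilon\qquad(|t|\le1).\tag{2}$$
Hence $0\le h_z\le2$. Also, the sum of the functions $h_z$ over the $r$ kernels is everywhere at least $1-\epsilon/\theta^2\ge1/2$.

The next proposition says that, after averaging over $w$, the function $\bar\tau_z(w,t)$ behaves like $h_z(w)t^2$. The same $h_z$ serves for a whole range of scales, which will allow us to choose the scale later.

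**Proposition 5.2** *There is a measurable set $G\subset U$ of measure at least $1/2$ with the following property. Let $z\in G$ and $\omega^{-18}\le\sigma\le\omega^{-17}$. Let $\psi$ and $\Delta$ be polynomials in $w$ with*
$$\deg\psi\le2e,\quad\|\psi\|\le1,\qquad\deg\Delta\le e,\quad\|\Delta\|\le(p+1)\sigma .$$
*Then, for each of the $r$ kernels,*
$$\int\psi(w)\,\bar\tau_z(w,\Delta(w))\,dw=\int\psi\,\Delta^2h_z+O\big(\sigma^2\sqrt r/\omega\big).$$

*Proof:* Define the linear functionals
$$L_{z,j}(\psi)=\frac1{j!}\int\psi(w)\,\partial_t^j\bar\tau_z(w,0)\,dw .$$

We first choose $G$. Let $\psi$ be a monomial of degree at most $43e$. For $3\le j\le39$, apply Proposition 4.2 to $\psi\,\partial_b^j\bar Y$. Its frequencies satisfy $|\xi|\le2\Xi$, and $2j-5>0$. Since $X$ is bounded and $Y$ has $L^2$ norm $O(1)$, we obtain
$$\int_U|L_{z,j}(\psi)|^2\,dz=O(\Xi^{2j-5}).$$
Next, for fixed $t$, apply the proposition to $\psi(w)(Y-\bar Y)(w,b+t)$. Its frequencies satisfy $|\xi|\ge\Xi$, so
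$$\int_U\Big|\int\psi(w)\,(\tau_z-\bar\tau_z)(w,t)\,dw\Big|^2dz=O(\Xi^{-5}).$$

Apply Chebyshev's inequality to these estimates, for all $r$ kernels, all the monomials, and $t\in\{0,\pm\theta\}$. There are $O(r)$ estimates in all. We get a set $G$ of measure at least $1/2$ on which
$$L_{z,j}(\psi)=O\big(\sqrt r\,\Xi^{j-5/2}\|\psi\|\big)\qquad(3\le j\le39),\tag{3}$$
$$\int\psi(w)\,(\tau_z-\bar\tau_z)(w,t)\,dw=O\big(\sqrt r\,\epsilon\,\|\psi\|\big)\qquad(t\in\{0,\pm\theta\}).\tag{4}$$
By linearity and equivalence of norms, these bounds hold for all polynomials $\psi$ of degree at most $43e$.

Fix $z\in G$. For the moment, allow $\deg\psi\le4e$ and $\omega^{-19}\le\sigma\le\omega^{-17}$, keeping the other conditions on $\psi$ and $\Delta$. Taylor's formula gives
$$\int\psi(w)\,\bar\tau_z(w,\Delta(w))\,dw=\sum_{j=0}^{39}L_{z,j}(\psi\Delta^j)+O\big((\sigma\Xi)^{40}\big).$$
We have $\sigma\Xi\le1/\omega$, so the remainder is $O(\omega^{-40})=O(\sigma^2/\omega^2)$. For $j\ge3$,
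$$\Xi^{j-5/2}\sigma^j=\sigma^2\,\Xi^{-1/2}(\sigma\Xi)^{j-2}\le\sigma^2/\omega .$$
Hence, by (3),
$$\int\psi(w)\,\bar\tau_z(w,\Delta(w))\,dw=L_{z,0}(\psi)+L_{z,1}(\psi\Delta)+L_{z,2}(\psi\Delta^2)+O\big(\sigma^2\sqrt r/\omega\big).\tag{5}$$

It remains to identify the first three functionals. By (2) and (4) at $t=0$,
$$L_{z,0}(\psi)=O(\sqrt r\,\epsilon).\tag{6}$$
Take $\sigma=\theta$ and the constant polynomials $\Delta=\pm\theta$ in (5). With (4) and (6) this yields
$$\int\psi(w)\,\tau_z(w,\pm\theta)\,dw=\pm\theta L_{z,1}(\psi)+\theta^2L_{z,2}(\psi)+O\big(\theta^2\sqrt r/\omega\big).$$
The left side is $O(\theta^2)$ by (2), and $\sqrt r\le\omega$ by (1). Subtracting and adding the two equations gives
$$L_{z,1}(\psi)=O(\theta),\qquad L_{z,2}(\psi)=\int\psi h_z+O(\sqrt r/\omega).\tag{7}$$
Estimates (6) and (7) hold whenever $\deg\psi\le4e$ and $\|\psi\|\le1$.

Finally, let $\sigma$, $\psi$ and $\Delta$ be as in the statement. Apply (6) to $\psi$, and apply (7), after scaling, to $\psi\Delta$ and $\psi\Delta^2$. Since $\sigma\ge\omega^{-18}$, we have $\epsilon\le\sigma^2/\omega$ and $\theta\sigma\le\sigma^2/\omega$. Substitution in (5) proves the claim. ∎

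## 6 The lower bound

We now find a kernel and a small cube in which $h_z$ hardly depends on $z$, on a well-spread set of points. There the kernel exhibits all $d+2$ dimensions of $(z(w)-b)^2$.

*Proof of Theorem 3.3:* Assume (1). Put $\eta=\delta_1r^{-4e-1}$, where the constant $\delta_1\in(0,1)$ is chosen in Step 4. No implied constant depends on $\delta_1$, and $C_0$ is chosen after $\delta_1$. In particular, we may assume $\sqrt r/\omega\le\eta$.

**Step 1.** For each $z\in G$, some kernel has $\int h_z\ge1/(2r)$. So one kernel has this property on a subset of $G$ of measure at least $1/(2r)$. From now on we consider only this kernel.

Let $\mu$ be the number of monomials in $w$ of degree at most $4e$. For these monomials, the moments $\int w^\gamma h_z$ lie in $[0,2]$. Divide this interval into at most $3/\eta$ parts of length at most $\eta$. We obtain a set $E\subset G$ with
$$|E|\ge\frac{(\eta/3)^\mu}{2r}\tag{8}$$
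on which $\int h_z\ge1/(2r)$ and each moment varies by at most $\eta$.

Let $h$ be the function $h_z$ at one point of $E$. Then
$$\int\psi h_z=\int\psi h+O(\eta\|\psi\|)\qquad(z\in E,\ \deg\psi\le4e).\tag{9}$$

**Step 2.** Let $M$ be as in Proposition 4.4, and put $j_0=\lceil17\log_M\omega\rceil$ and $l=\lfloor\log_M\omega\rfloor$. We have $(1-M^{-p})^l\le2\omega^{-\delta_2}$, where $\delta_2=-\log_M(1-M^{-p})>0$. By (1) and (8), this is less than $|E|$ if $C_0$ is large enough.

Hence there is a cube $Q$, of side $\sigma\in[\omega^{-18},\omega^{-17}]$, all of whose children meet $E$. Let $z^0$ be its lowest corner. For $z\in Q$ write $z=z^0+\sigma\zeta$, so that $\zeta\in U$.

**Step 3.** For $\deg\psi\le2e$ and $s\in\{-1,0,1\}$, define the vector
$$y_s(\psi)=\sigma^{-2}\int\psi(w)\,\bar Y\big(w,z^0(w)+\sigma s\big)\,dw\ \in R^{d+1}.$$
For $z\in E\cap Q$, apply Proposition 5.2 with $\Delta(w)=\sigma(s-\zeta(w))$, and then (9). This gives
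$$X(z)^Ty_s(\psi)=\int\psi(w)\,(s-\zeta(w))^2h(w)\,dw+O(\eta\|\psi\|).$$
Put
$$y^{(0)}=\tfrac12(y_1+y_{-1}-2y_0),\qquad y^{(1)}=\tfrac14(y_{-1}-y_1),\qquad y^{(2)}=y_0 .$$
Then, for $j=0,1,2$,
$$X(z)^Ty^{(j)}(\psi)=\int\psi(w)\,\zeta(w)^jh(w)\,dw+O(\eta\|\psi\|).\tag{10}$$

**Step 4.** Let $J_0=\{0\}$, $J_1=J$ and $J_2=J+J$. Expand
$$\zeta(w)^j=\sum_{\gamma\in J_j}P_{j,\gamma}(\zeta)\,w^\gamma .$$
Thus $P_{0,0}=1$, $P_{1,\alpha}=\zeta_\alpha$, and $P_{2,\gamma}=\sum_{\alpha+\beta=\gamma}\zeta_\alpha\zeta_\beta$. There are $1+|J|+|J+J|=d+2$ of these polynomials. They are nonzero, their coefficients are integers, and no two of them share a monomial.

By Proposition 4.3, the Gram matrix $\big(\int w^{\gamma+\gamma'}h\big)_{\gamma,\gamma'\in J_j}$ has an inverse of norm $O(r^{4e+1})$. So for each $\gamma\in J_j$ there is a polynomial $\psi_{j,\gamma}$, of degree at most $2e$ and norm $O(r^{4e+1})$, such that $\int\psi_{j,\gamma}w^{\gamma'}h$ equals $1$ for $\gamma'=\gamma$ and $0$ for the other $\gamma'\in J_j$.

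Put $y_{j,\gamma}=y^{(j)}(\psi_{j,\gamma})$. By (10) and the choice of $\eta$,
$$X(z)^Ty_{j,\gamma}=P_{j,\gamma}(\zeta)+O(\delta_1)\qquad(z\in E\cap Q).$$

The $d+2$ vectors $y_{j,\gamma}$ lie in $R^{d+1}$. Hence $\sum a_{j,\gamma}y_{j,\gamma}=0$ for some numbers with $\max|a_{j,\gamma}|=1$. The polynomial $P=\sum a_{j,\gamma}P_{j,\gamma}$ has a coefficient of absolute value at least $1$, and $P(\zeta)=O(\delta_1)$ whenever $z\in E\cap Q$.

By Step 2, these points $\zeta$ meet every cube of level one. Part i of Proposition 4.4 therefore gives $\delta_0=O(\delta_1)$. This is a contradiction if $\delta_1$ is small enough. Thus (1) fails, that is, $\epsilon^{-1/40}<C_0r^{C_0}$. ∎

*Proof of part ii of Theorem 2.7:* We may assume that $N$ is large. For $z\in U$, let $\lambda(z)\in R^d$ list the coefficients of $-2z(w)$ and the nonconstant coefficients of $z(w)^2$. Then $\lambda(z)\in[-d,d]^d$ and
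$$(z(w)-b)^2=\nu(w,b)^T\hat\lambda(z)+z_0^2.\tag{11}$$
Since every piece lies in $NK$, it follows that $g_N(\lambda(z))\ge-Nz_0^2$.

The coordinates of $\nu$ are distinct nonconstant monomials, so $K$ contains a ball. Move any point of $K$ a suitable distance $O(1/N)$ toward the center of this ball. By convexity, the new point is the center of a ball of radius $\sqrt{d+1}/N$ contained in $K$. Hence every point of $K$ is within $O(1/N)$ of $c/N$ for some piece $c$.

Suppose the program has size $r$. Add to it the $2d$ inequalities that define $[-d,d]^d$. For each piece $c$, the affine function $\phi_c=c^T\hat\lambda+1-t$ is then nonnegative on the feasible set.

Partition $U$ and $V$ into boxes of diameter at most $1/N$, and choose a representative in each box.

- For a representative $(w,b)$, choose a piece $c$ with $c/N=\nu(w,b)+O(1/N)$.
- For a representative $z$, choose a feasible point $x_z$ with coordinates $\lambda(z)$ and $t_z\ge-Nz_0^2-2$. Such a point exists because the value at $\lambda(z)$ is at least $-Nz_0^2-1$.

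Proposition 3.1, applied to each $\phi_c$, gives
$$c^T\hat\lambda(z)+Nz_0^2+3=\big(\gamma_c+t_z+Nz_0^2+2\big)+\sum_{i=1}^{r+2d}y_{i,c}^TA_i(x_z).$$
The right side is a sum of $r+2d+1$ nonnegative kernels. The first has rank at most $2$, and the others have rank at most $d+1$.

Divide by $N$. By (11), the left side is then within $O(1/N)$ of $(z(w)-b)^2$ throughout the corresponding pair of boxes. Theorem 3.3 with $\epsilon=O(1/N)$ gives the result, after decreasing $\delta$. ∎

## 7 Complexity

We now prove part i of Theorem 2.7. The algorithm is the rounding procedure of Frank and Tardos [9], arranged so that it is piecewise affine. It uses two known results.

i. Given a rational vector $\alpha\in R^n$ and a rational $\rho\in(0,1)$, one can find in polynomial time an integer $q$ and an integer vector $v$ with $1\le q\le2^{n(n+1)/4}\rho^{-n}$ and $\|q\alpha-v\|_\infty\le\rho$ [14].

ii. Suppose a bounded convex set is given by a first-order formula over the reals, with integer coefficients, fixed degrees, and a fixed number of free and quantified variables. An integer linear function can be minimized over its integer points in polynomial time [11].

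By Carathéodory's theorem, $NK$ is given by such a formula, of length $O(\log N)$.

Let $n=d+1$. Let $B=O(N)$ be a positive integer that bounds $\|u\|_1$ for every difference $u$ of two pieces. Put
$$\rho=\frac1{4B},\qquad\bar q=2^{n^2}\rho^{-n},\qquad H=B(\bar q+1)+1 .$$

**Algorithm 7.1** [Evaluate $g_N(\lambda)$]

**Step 1.** Set $a=\hat\lambda$. While $a\ne0$, do the following.

i. Compute $\mu=\|a\|_\infty$. By bisection, comparing the coordinates of $a$ with dyadic multiples of $\mu$, find a rational $\alpha$ with $\|a/\mu-\alpha\|_\infty\le\rho/\bar q$.

ii. Find an integer $q$ with $1\le q\le\bar q$ and an integer vector $v$ with $\|q\alpha-v\|_\infty\le\rho$. Record $v$, and replace $a$ by $qa-\mu v$.

**Step 2.** Let $v_1,\dots,v_l$ be the recorded vectors, and put $\bar a=\sum_jH^{l-j}v_j$. Find $c\in\mathcal C_N$ that minimizes $\bar a^Tc$. Output $c^T\hat\lambda$.

**Proposition 7.2** *Algorithm 7.1 is piecewise affine and evaluates $g_N$ within the bounds of part i of Theorem 2.7.*

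*Proof:* In each round, $\|qa/\mu-v\|_\infty\le1/(2B)$. If $a_i\in\{0,\pm\mu\}$, then $qa_i/\mu$ is an integer and so equals $v_i$. The support of $a'=qa-\mu v$ is therefore strictly contained in that of $a$. Hence there are at most $n$ rounds.

Let $u$ be a difference of two pieces. Then
$$q\,a^Tu=\mu\,v^Tu+a'^Tu,\qquad|a'^Tu|\le\mu/2 .$$
So $a^Tu$ has the sign of the integer $v^Tu$ if that integer is nonzero, and the sign of $a'^Tu$ otherwise. By induction, $\hat\lambda^Tu$ has the sign of the first nonzero $v_j^Tu$, and is zero if there is none. The same holds for $\bar a^Tu$, because $|v_j^Tu|\le H-1$. Thus $\bar a$ and $\hat\lambda$ have the same minimizers in $\mathcal C_N$.

Each bisection takes $O(\log N)$ comparisons and multiplications by constants. The other steps take $O(1)$ operations on values that depend on the input. The numbers $\alpha$, $q$, $v$, $\bar a$ and $c$ have $O(\log N)$ bits and are determined by the outcomes of the comparisons. By the two cited results, the control computes them in time polynomial in $\log N$. ∎

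## 8 Extensions and consequences

Theorem 3.3 applies to any convex set whose valid inequalities, evaluated at its points, contain the function $(z(w)-b)^2$. The basic example is the semidefinite cone.

**Theorem 8.1** *For every $n\ge7$ there is a $\delta>0$ with the following property. Let $k<\binom{n+1}2$ and $0<\epsilon<1$. Suppose a set $\mathcal H$ of real symmetric $n\times n$ matrices is an affine image of the feasible set of a $k$-program of size $r$, and*
$$\mathcal S^n_+\subset\mathcal H\subset\{Z:\ Z+\epsilon\operatorname{tr}(Z)I\in\mathcal S^n_+\}.$$
*Then $r\ge\delta\epsilon^{-\delta}$. In particular, $\mathcal H=\mathcal S^n_+$ is impossible for every $r$.*

*Proof:* Take $m=n-2$ and $J=\{0,e_1,\dots,e_m\}$. Then $d(J)+2=1+(n-1)+\binom n2=\binom{n+1}2$, so $k\le d(J)+1$.

For $z\in U$, the matrix $\hat z\hat z^T$ lies in $\mathcal H$. For $(w,b)\in V$, put $u=(1,w,-b)$. The linear function $u^TZu+\epsilon|u|^2\operatorname{tr}Z$ is nonnegative on $\mathcal H$, and its value at $\hat z\hat z^T$ is $(z(w)-b)^2+O(\epsilon)$.

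Partition $U$ and $V$ into boxes of diameter at most $\epsilon$, and choose representatives. Lift each matrix $\hat z\hat z^T$ to a feasible point, and apply Proposition 3.1 to each of the linear functions. We obtain $r+1$ nonnegative kernels of rank at most $d(J)+1$ whose sum is within $O(\epsilon)$ of $(z(w)-b)^2$. Theorem 3.3 gives the bound.

An exact representation would satisfy the hypothesis for every $\epsilon$, so none exists. ∎

**Parametric search** By Theorem 2.7, the algorithm of [5] maximizes $g_N$ plus any linear function over a given polyhedron by solving $O(\log N)$ problems in $d-1$ variables. No collection of $N^{o(1)}$ concave functions of $d-1$ variables, fixed in advance and linked by a convex program, represents $g_N$. For $d\ge47$, adaptive reduction of the dimension is thus exponentially more efficient than reduction by a formulation.

**Differences of concave functions** A recent preprint [20] shows that a rational polytope with polynomially encoded vertices and a polynomial-time optimization algorithm is a Minkowski difference of two polytopes with linear formulations of polynomial size. Applied to the convex hull of $\mathcal C_N$, this writes $g_N$ as the difference of the values of two linear programs of size polynomial in $\log N$. The lower bound therefore depends on the convexity of the program, since one subtraction removes it.

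**Smaller dimensions** The five variables in Definition 2.4 are needed because Proposition 4.2 gains half a derivative per variable, while Proposition 5.2 needs more than two derivatives. The smallest dimension our proof covers is $d=26$, for $J=\{0,e_1,\dots,e_5\}$. We do not settle Problem 2.6 for the dimensions below 47 that are not of the form $d(J)$, nor Theorem 8.1 for $3\le n\le6$. For $n=2$ the bound of Theorem 8.1 is false, by [2]. The exponents $\delta$ given by our proof are very small, and we have not determined their true values.
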